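# On the Efficiency of Cauchy Regression in Any Dimension: A Gauss–Markov Theorem Without Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*— For noise of finite variance, least squares has covariance proportional to $(X^TX)^{-1}$ for every design $X$. We prove that the same order of accuracy can be attained without a variance or even a mean. Suppose the noise has a known density that is $O(|x|^{-1-\alpha})$, and the largest leverage $h$ is below a constant depending only on $\alpha$. Then the likelihood-weighted average of the regression vector is unbiased and has covariance $O((X^TX)^{-1})$. There is no other condition on the design, dimension or sample size. For Cauchy noise of scale $\sigma$, the covariance is $(2+O(h^{1/3}))\sigma^2(X^TX)^{-1}$. The Cramér–Rao bound is approached in all directions if and only if $h\to0$, and all contrasts are then asymptotically normal. The normal limit persists when $\sigma$ is unknown. Thus Huber's condition for least squares also governs efficient regression under Cauchy noise.**

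***Index Terms*— Cauchy regression, leverage, Pitman estimator, efficiency, generalization error bound.**

## I. Introduction

Large data sets tend to have both many explanatory variables and gross errors. A regression method for such data should tolerate the errors without needing a sample that is enormous relative to the dimension. Cauchy regression (CR) is a natural candidate, since it can attain the largest possible breakdown point [2].

Consider the model $y=Xw_*+\epsilon$, where $X\in\mathbb R^{n\times d}$ is a fixed matrix of rank $d$ with rows $x_i^T$, and the $\epsilon_i$ are independent and identically distributed. At scale $\sigma$, the CR objective is

$$L_\sigma(w)=\sum_{i=1}^n\ln\Big(1+\frac{(y_i-x_i^Tw)^2}{\sigma^2}\Big).$$

Liu and Tao [1] compared CR with least squares (LS) and least absolute deviation (LAD) through their sample weights. They also proved generalization bounds of order $n^{-1/2}$. These bounds assume bounded responses, which excludes Cauchy noise, and they deteriorate as $\sigma\to0$. This leaves open how much data is needed to learn efficiently under the noise for which CR was designed.

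For LS the answer is classical. Let

$$h=\max_i x_i^T(X^TX)^{-1}x_i$$

be the largest leverage, which equals $d/n$ for a balanced design. For non-Gaussian noise of finite variance, Huber [3] showed that all LS contrasts are asymptotically normal exactly when $h\to0$.

The published conditions for robust estimators are much stronger. Huber required $hd^2\to0$, Yohai and Maronna [4] required $hd^{3/2}\to0$, and Mammen's expansion [6] requires $hn^{1/3}(\ln n)^{2/3}\to0$. See also [5], and [7] for redescending losses. Lei, Bickel and El Karoui [8] allow $d$ proportional to $n$, but need a strongly convex loss, light-tailed noise and further design conditions. The heavy-tailed bounds in [9], [10] control the total error under stability or spreadness assumptions. Recent work gives precise asymptotics for nonconvex losses [11], and slower minimax rates when only a moment of the noise is known [12]. None of these results gives bounded standardized error for every contrast under a condition on $h$ alone.

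We obtain this, together with efficiency, by averaging the likelihood in the manner of Pitman [13] instead of maximizing it. Efficiency of that estimator for a single location parameter is classical [14].

Section II compares the estimators. Section III states the error bounds, and Section IV treats an unknown scale. Section V contains the proofs, and Section VI concludes.

## II. Comparison of LS, LAD and CR

Let $V$ be the column space of $X$, let $P$ be the orthogonal projection onto $V$, and put $Q=I-P$. Then $|P_{ij}|\le h$. Every standardized contrast $c^Tw/\sqrt{c^T(X^TX)^{-1}c}$ equals $a^TXw$ for a unit vector $a\in V$. Throughout, $a$ denotes such a vector. Note that $|a_i|\le\sqrt h$.

Under Cauchy noise, the LS error $a^T\epsilon$ is Cauchy with scale $\sigma\|a\|_1\ge\sigma/\sqrt h$. LAD has limiting variance $\pi^2\sigma^2/4$ in fixed dimension, while the Cramér–Rao bound is $2\sigma^2$. For a noise density $p$, we study

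$$\hat w=\frac{\int w\prod_i p(y_i-x_i^Tw)\,dw}{\int\prod_i p(y_i-x_i^Tw)\,dw}. \tag{1}$$

For Cauchy noise, this is the mean of the density proportional to $e^{-L_\sigma(w)}$. We call it *averaged CR*.

To see the difficulty, take $d$ groups with $1/h$ observations each. If $d$ is large enough, some groups consist entirely of huge outliers. The fitted values therefore cannot all be accurate, and a uniform Taylor expansion is unavailable. In a general design these failures interact, and we must show that they do not add up coherently in any contrast.

Our main tool is a sample-weighted update. Each response is replaced by a mixture of itself and a preliminary fitted value, with weight given by its posterior probability of being an outlier. These probabilities are conditional expectations of independent indicators, so their linear combinations are sub-Gaussian for every design.

The update is measured through an anchored decomposition [15]. The product estimate is in the spirit of Våge's inequality for Wick products [16], and the exact removal of bias is related to higher-order influence functions [17]. The efficiency step uses two independent preliminary fits, as in double cross-fitting [18].

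## III. Estimation and generalization error bounds

*Definition 1 (Equivariant risk):* A function $f:\mathbb R^n\to\mathbb R$ is *$a$-equivariant* if $f(y+v)=f(y)+a^Tv$ for all $y\in\mathbb R^n$ and $v\in V$. For the given design and a noise density $p$, set

$$M(p)=\sup_a\ \inf_{f\ a\text{-equivariant}}E f(\epsilon)^2 .$$

Write $T(y)=X\hat w$. Given $Q\epsilon=Qy$, the noise is distributed as $y-t$, where $t\in V$ has density proportional to $\prod_ip(y_i-t_i)$. Hence every square-integrable $a$-equivariant $f$ satisfies

$$a^TT(\epsilon)=f(\epsilon)-E[f(\epsilon)\mid Q\epsilon]. \tag{2}$$

So if $M(p)<\infty$, then (1) exists almost surely, is unbiased, and attains each infimum in Definition 1. In particular,

$$\operatorname{Cov}(\hat w)\preceq M(p)(X^TX)^{-1},\qquad ET_i(\epsilon)^2\le hM(p). \tag{3}$$

On exceptional cosets of $V$ we set $T(y)=Py$.

We compare the noise with a sequence of increasingly heavy-tailed laws. Fix $\alpha\in(0,1]$ and write $\langle x\rangle=1+|x|$.

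*Definition 2 (Reference densities):* Fix an even Schwartz probability density $\chi$ whose Fourier transform is supported in $[-1,1]$. For integers $m\ge0$, let

$$\omega_m(x)=\langle x\rangle^{-1-\alpha}\sum_{l=0}^m\frac{(\frac\alpha2\ln\langle x\rangle)^l}{l!},\qquad q_m=\frac{\omega_m*\chi}{\int\omega_m}.$$

*Lemma 1:* For each $A>0$ there are constants $C_1(\alpha,A)$ and $R_1(\alpha)$ with the following property. For every design, every $m\ge0$, every $R_0\ge R_1$ and every density $p\le A\omega_m$,

$$M(p)\le C_1\big[R_0^2e^{2m}+(h+R_0^{-\alpha})M(q_{m+1})\big].$$

Iterating Lemma 1 gives the main result.

***Theorem 1:*** *For each $\alpha\in(0,1]$ there is $h_0(\alpha)>0$ with the following property. If $p(x)\le A\langle x\rangle^{-1-\alpha}$ and $h\le h_0$, then (1) is unbiased and*

$$\operatorname{Cov}(\hat w)\preceq C(\alpha,A)\,(X^TX)^{-1}.$$

The noise need not be symmetric. For balanced designs, a constant number of observations per parameter suffices. Some restriction on $h$ is necessary: with two Cauchy observations of one parameter, every equivariant estimator has infinite risk.

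The next lemma improves bounded risk to efficiency.

*Lemma 2:* Let $p$ be as in Theorem 1. Let $\psi,W$ be bounded Lipschitz functions such that

$$EW(\epsilon_1)=1,\qquad E\psi(\epsilon_1+x)=x\,EW(\epsilon_1+x)\quad\text{for all }x. \tag{4}$$

There is $C=C(p,\psi,W)$ such that, for all sufficiently small $h$ and every $a$, some $a$-equivariant $f$ satisfies

$$E\Big(f(\epsilon)-\sum_ia_i\psi(\epsilon_i)\Big)^2\le Ch^{1/3}.$$

***Theorem 2:*** *(a) Let $p$ be as in Theorem 1. Suppose that $p$ is absolutely continuous with finite Fisher information $\mathcal I$, and that its characteristic function has no real zeros. Then, along every sequence of designs with $h\to0$,*

$$\mathcal I^{-1}(X^TX)^{-1}\preceq\operatorname{Cov}(\hat w)\preceq(\mathcal I^{-1}+o(1))(X^TX)^{-1},$$

*and $a^TX(\hat w-w_*)\Rightarrow N(0,\mathcal I^{-1})$ for every sequence of contrasts.*

*(b) For Cauchy noise of scale $\sigma$, and $h$ below an absolute constant,*

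$$2+h^4/25\ \le\ M(p)/\sigma^2\ \le\ 2+Ch^{1/3}.$$

*The law of $a^TX(\hat w-w_*)$ is within $Ch^{1/9}$ of $N(0,2\sigma^2)$ in Kolmogorov distance. Here $C$ is absolute. The lower bound holds for all $h$, so $M(p)\to2\sigma^2$ if and only if $h\to0$.*

We can now bound the expected risk $\mathcal R(w)=E\ln(1+(y'-x^Tw)^2/\sigma^2)$ of [1]. Let $(x,y')$ be an independent test point from the Cauchy model, with $Exx^T=\Sigma$. The law of $x$ need not resemble the training design.

*Corollary 1:* Under Theorem 2(b),

$$E\mathcal R(\hat w)-\mathcal R(w_*)\le\big(\tfrac12+Ch^{1/3}\big)\operatorname{tr}\big(\Sigma(X^TX)^{-1}\big).$$

For $\Sigma=X^TX/n$, the bound is $(\frac12+Ch^{1/3})d/n$. All proofs appear in Section V.

## IV. The scale parameter

Corollary 1 does not involve $\sigma$, so a small scale does not call for more data. Averaged CR does use the value of $\sigma$, but this can be estimated under the same design condition.

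***Theorem 3:*** *Let the noise be Cauchy with unknown scale $\sigma$. There is a randomized estimator $\hat\sigma$ with the following properties along every sequence of designs with $h\to0$. First, $\hat\sigma/\sigma=1+O_P(n^{-1/2})$. Second, averaged CR computed at scale $\hat\sigma$ satisfies*

$$\frac{c^T(\hat w-w_*)}{\hat\sigma\sqrt{2c^T(X^TX)^{-1}c}}\Rightarrow N(0,1)$$

*for every sequence of nonzero vectors $c$.*

## V. Proof

### A. Auxiliary Results

Constants $c,C$ may change from line to line. They never depend on the design or on $m$. We use two published results.

*Theorem 4 ([19, Corollary 1.5]):* If $\sum_iu_iu_i^T=I$ and $\|u_i\|^2\le\kappa$ for all $i$, then the indices can be split into two sets $S$, each with $\|\sum_{i\in S}u_iu_i^T\|\le(1/\sqrt2+\sqrt\kappa)^2$.

*Theorem 5 (Kearns–Saul inequality [21]):* If $B$ is Bernoulli with mean $\gamma\in(0,1/2)$, then for all real $s$,

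$$Ee^{s(B-\gamma)}\le\exp\Big(\frac{(1-2\gamma)s^2}{4\ln((1-\gamma)/\gamma)}\Big).$$

For $\gamma\le1/4$, the right side is at most $\exp(s^2/(2\ln(1/\gamma)))$.

Suppose $E_{\mathbb P}e^{sZ}\le e^{vs^2/2}$ for all $s$. Then $E_{\mathbb P}e^{Z^2/(4v)}\le\sqrt2$, and the variational formula for relative entropy gives

$$E_{\mathbb P'}Z^2\le4v\big(1+\mathrm{KL}(\mathbb P'\|\mathbb P)\big). \tag{5}$$

For a standard Cauchy variable $\epsilon_1$, the Poisson integral formula gives

$$E\frac1{\epsilon_1+x+\mathrm i}=\frac1{x+2\mathrm i},\qquad E\ln(1+(\epsilon_1+x)^2)=\ln(4+x^2). \tag{6}$$

The likelihood ratio of two Cauchy laws with locations $x,x'$ and scales $\sigma,\sigma'$ has second moment

$$1+\frac{(x-x')^2+(\sigma-\sigma')^2}{2\sigma\sigma'}. \tag{7}$$

The following repeated bisection is taken from [20].

*Lemma 3:* If $\delta=2^{-j}\ge1000h$, the rows can be partitioned into $2^j$ blocks $S$ with $\frac\delta2X^TX\preceq X_S^TX_S\preceq2\delta X^TX$.

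*Proof.* Suppose the claim holds at depth $l<j$. After whitening, the rows of a block have squared norms at most $\kappa_l=2^{l+1}h$. Theorem 4 splits the block into two parts whose Gram matrices lie between $(1-4\sqrt{\kappa_l})/2$ and $(1+4\sqrt{\kappa_l})/2$ times its own. Since $\sum_{l<j}4\sqrt{\kappa_l}\le14\sqrt{h/\delta}\le1/2$, the products of the factors $1\pm4\sqrt{\kappa_l}$ stay in $[1/2,2]$. ■

*Lemma 4:* Write $\omega=\omega_m$. With constants depending only on $\alpha$:

1. $\langle x\rangle^{-1-\alpha}\le\omega(x)\le\langle x\rangle^{-1-\alpha/2}$, $\ \omega(x+y)\le\langle y\rangle^2\omega(x)$, and $c\omega\le q_m\le C\omega$.
2. $\big(1+\frac{\ln\langle x\rangle}{m+1}\big)\omega_m(x)\le C\omega_{m+1}(x)$.
3. $\omega*\omega\le C\omega$, and convolution with $\omega$ has norm at most $C$ on both $L^2(\omega)$ and $L^2(\langle x\rangle^2\omega)$.

*Proof.* Put $e_m(z)=\sum_{l\le m}z^l/l!$. For $z\ge0$ we have $0\le e_m'\le e_m$. Therefore

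$$-1-\alpha\le\frac{d\ln\omega}{d\ln\langle x\rangle}\le-1-\frac\alpha2. \tag{8}$$

This gives the first two claims of part 1. The third follows by integrating the second, and its reverse, against $\chi$. Part 2 follows from $ze_m(z)\le(m+1)e_{m+1}(z)$.

Let $g$ be any of $\omega$, $\langle x\rangle\omega$ and $\langle x\rangle^{-1}$. Then $g$ decreases in $|x|$, satisfies $g(x/2)\le4g(x)$, and satisfies $\omega(x)\int_{|y|\le|x|/2}g\le Cg(x)$. Splitting $\int\omega(x-y)g(y)\,dy$ at $|y|=|x|/2$ shows that $\omega*g\le Cg$. By Cauchy–Schwarz,

$$(\omega*f)^2\le C\,\omega*f^2,\qquad(\omega*f)^2\le C\langle x\rangle^{-1}\,\omega*(\langle\cdot\rangle f^2).$$

Integrate these against $\omega$ and $\langle x\rangle^2\omega$, respectively, and use $\omega*g\le Cg$ again. ■

We next introduce the norm used in the main argument. For $S\subseteq\{1,\dots,n\}$, let $x_S$ be $x$ with the coordinates outside $S$ set to zero. For a continuous $F:\mathbb R^n\to\mathbb R$ and a finite measure $\mu$ on $\mathbb R$, define

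$$F_S(x_S)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}F(x_B),\qquad\|F\|_\mu^2=\sum_S\int F_S^2\,d\mu^{S}.$$

Then $F=\sum_SF_S$. This norm is the $n$-fold Hilbert tensor power of the norm given by $G(0)^2+\int(G-G(0))^2d\mu$. We identify measures with their densities. The *spectrum* of a function is the support of its distributional Fourier transform.

*Lemma 5 (Smoothing):* There is $c_0(\alpha)\in(0,1]$ with the following property. Let $q=q_m$, $\eta\sim q^{\otimes n}$ and $f\in L^2(q^{\otimes n})$. Then $\bar f(x)=Ef(x+\eta)$ is continuous, has spectrum in $[-1,1]^n$, and satisfies

$$\|\bar f\|_{c_0q}^2\le Ef(\eta)^2.$$

*Proof.* Lemma 4 gives $q*q\le q/c_0$ for some $c_0$. For $n=1$, Jensen's inequality gives

$$\bar f(0)^2+c_0\int(\bar f-\bar f(0))^2q\le(Ef)^2+c_0\int(f-Ef)^2\,(q*q)\le Ef^2.$$

A tensor power of a Hilbert space contraction is a contraction, so the inequality holds for all $n$. Continuity follows from Lemma 4(1) and dominated convergence. The claim about the spectrum is clear for compactly supported $f$, and it passes to limits in $L^2(q^{\otimes n})$. ■

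The next lemma goes in the other direction. Its cost is a dilation by a constant that does not depend on $n$.

*Lemma 6 (Unsmoothing):* For $A,c_1>0$ there is $\lambda=\lambda(\alpha,A,c_1)$ with the following property. Let $p\le A\omega_m$ be a density and let $\mu=c_1\omega_m$. If $F$ is continuous and $a$-equivariant, has spectrum in $[-2,2]^n$, and satisfies $\|F\|_\mu<\infty$, then some $a$-equivariant $f$ satisfies

$$Ef(\epsilon)^2\le\lambda^2\|F\|_\mu^2,\qquad\epsilon\sim p^{\otimes n}.$$

*Proof.* Write $\omega=\omega_m$. Let $\mathcal B$ be the closed subspace of $L^2(\omega)$ consisting of functions with spectrum in $[-2,2]$, and denote its norm by $\|\cdot\|$. Fix a Schwartz function $\phi$ whose Fourier transform is $1$ on $[-3,3]$. Each $G\in\mathcal B$ equals $\phi*G$, so $|G|+|G'|\le C\omega*|G|$. Lemma 4 gives

$$\|G'\|+\sup_{|x|\le1}\big(|G(x)|+|G'(x)|\big)\le C\|G\|. \tag{9}$$

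Let $\lambda\ge1$, $\theta=\lambda^{-\alpha/8}$ and $\xi=\epsilon_1/\lambda$. For $|x|\ge\theta$ we have $\langle\lambda x\rangle/\langle x\rangle\ge\lambda\theta/2$. By (8), the density of $\xi$ therefore satisfies

$$\lambda p(\lambda x)\le A\lambda(\lambda\theta/2)^{-1-\alpha/2}\omega(x)\le C\theta^2\omega(x)\qquad(|x|\ge\theta). \tag{10}$$

Define $\mathcal EG(x)=EG(x+\xi)$. Use (9) on the event $|\xi|\le\theta$, and use (10) and Lemma 4(3) on its complement. This gives

$$\|\mathcal EG-G\|\le C\theta\|G\|,\qquad E\big(G(\xi)-G(0)\big)^2\le C\theta^2\|G\|^2. \tag{11}$$

Truncating $\xi$ and applying dominated convergence shows that $\mathcal E$ maps $\mathcal B$ to itself. For large $\lambda$, it is thus invertible on $\mathcal B$, with $\|\mathcal E^{-1}\|\le2$. The inverse fixes constants and commutes with translations.

For $g=\mathcal E^{-1}G$ we have $Eg(\xi)=G(0)$. Apply the second inequality of (11) to $\mathcal E^{-1}(G-G(0))$ to bound the variance of $g(\xi)$. For large $\lambda$, we obtain

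$$Eg(\xi)^2\le G(0)^2+C\theta^2\|G-G(0)\|^2\le G(0)^2+\int(G-G(0))^2d\mu. \tag{12}$$

The function $F=\sum_SF_S$ lies in $L^2(\omega^{\otimes n})$ and has spectrum in $[-2,2]$ in each variable. Hence $F\in\mathcal B^{\otimes n}$. Let $f_0=(\mathcal E^{-1})^{\otimes n}F$. The tensor power of (12) gives $Ef_0(\epsilon/\lambda)^2\le\|F\|_\mu^2$.

The operator $(\mathcal E^{-1})^{\otimes n}$ fixes constants and commutes with translations, so $f_0$ is $a$-equivariant. Since $V$ is a linear space, so is $f(y)=\lambda f_0(y/\lambda)$. ■

### B. Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write $q=q_{m+1}$ and $M=M(q)$, which we may assume is finite. Let $\eta\sim q^{\otimes n}$, and let $T$ be the fitted vector of (1) for the density $q$. Put

$$R=R_0e^m,\qquad\gamma=\Pr(|\eta_1|>R),\qquad\Lambda=\ln(1/\gamma).$$

Then $\gamma\le CR^{-\alpha/2}$. Choose $R_1$ so that $R_0\ge R_1$ implies $R\ge1$ and $\Lambda\ge2+\alpha(m+1)/2$.

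By Lemma 4(1), for every $x$ and $S$,

$$\mathrm{KL}(\eta+x_S\,\|\,\eta)\le\sum_{j\in S}\ell(x_j),\qquad\ell(x)=C(1+\ln\langle x\rangle).$$

By Lemma 4(2), there is $c_1(\alpha)>0$ such that $\mu=c_1\omega_m$ satisfies

$$2(1+\ell/\Lambda)\,\mu\le c_0q. \tag{13}$$

*Step 1: the weighted update.* Let

$$k_i(y)=\Pr(|\eta_i|>R\mid Q\eta=Qy)$$

be the posterior probability that observation $i$ is an outlier. Set $K_i=\bar k_i$ and $U_i=\bar T_i$, with the smoothing of Lemma 5. Define

$$F(x)=\sum_ia_i\big[(1-K_i(x))\,x_i+K_i(x)\,U_i(x)\big].$$

For $v\in V$ we have $K_i(x+v)=K_i(x)$ and $U(x+v)=U(x)+v$. Thus $F$ is $a$-equivariant. It is continuous and has spectrum in $[-2,2]^n$. By Lemma 6, it suffices to bound $\|F\|_\mu$. Write $F=F^1+F^2+F^3$, where

$$F^1=\gamma\,a^TU,\qquad F^2=\sum_ia_ix_i(1-K_i),\qquad F^3=\sum_ia_iU_i(K_i-\gamma).$$

Lemma 5 gives

$$\|F^1\|_\mu^2\le\gamma^2M\le CR_0^{-\alpha}M. \tag{14}$$

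*Step 2: missed outliers.* The $i$th summand of $F^2$ vanishes when $x_i=0$, so it contributes to $F^2_S$ only if $i\in S$. Cauchy–Schwarz and $|S|\le2^{|S|-1}$ give

$$\|F^2\|_\mu^2\le\sum_ia_i^2\int z^2\sum_{B\not\ni i}\int\Big(\big[(1-K_i)(z\mathbf e_i+\cdot)\big]_B\Big)^2d(2\mu)^B\,d\mu(z),$$

where $\mathbf e_i$ is the $i$th coordinate vector.

Let $g_i(z)$ be the value of $1-k_i$ at $\eta$ with its $i$th coordinate replaced by $z$. By (13) and Lemma 5 in the other $n-1$ coordinates, the sum over $B$ is at most $E(q*g_i)(z)^2$. By Lemma 4(3), its integral against $z^2d\mu(z)$ is at most

$$CE\big[\langle\eta_i\rangle^2(1-k_i(\eta))^2\big].$$

The residual $r_i=\eta_i-T_i(\eta)$ is a function of $Q\eta$. Therefore

$$\begin{aligned}E\eta_i^2(1-k_i)&\le2Er_i^2(1-k_i)+2ET_i^2\\&=2Er_i^2\mathbf 1\{|\eta_i|\le R\}+2ET_i^2\le4R^2+6ET_i^2.\end{aligned}$$

With (3), this yields

$$\|F^2\|_\mu^2\le C(R^2+hM). \tag{15}$$

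*Step 3: errors in the preliminary fit.* For $b\in\mathbb R^n$, put $Z_b(y)=\sum_ib_i(k_i(y)-\gamma)$. Then

$$Z_b(\eta)=E\Big[\sum_ib_i\big(\mathbf 1\{|\eta_i|>R\}-\gamma\big)\,\Big|\,Q\eta\Big].$$

Jensen's inequality and Theorem 5 give $Ee^{sZ_b(\eta)}\le\exp(s^2\|b\|^2/(2\Lambda))$. By (5) and $\Lambda\ge1$,

$$EZ_b(\eta+x_D)^2\le4\|b\|^2\prod_{j\in D}\big(1+\ell(x_j)/\Lambda\big) \tag{16}$$

for every $x$, every $b$ and every index set $D$.

The components of a product obey the Leibniz rule

$$(GH)_S(x_S)=\sum_{D\subseteq S}G_D(x_D)\,\big[H(x_D+\cdot)\big]_{S\setminus D}(x_{S\setminus D}).$$

This follows by applying, in each coordinate of $S$, the identity

$$G(x)H(x)-G(0)H(0)=G(0)(H(x)-H(0))+(G(x)-G(0))H(x).$$

For fixed $D$ and $x_D$, define $b=b(D,x_D)$ by $b_i=a_i(U_i)_D(x_D)$. The Leibniz rule gives

$$F^3_S=\sum_{D\subseteq S}\big[\bar Z_{b(D,x_D)}(x_D+\cdot)\big]_{S\setminus D}.$$

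Apply Cauchy–Schwarz to these $2^{|S|}$ terms, integrate, and sum over $S$. Then use Lemma 5, (16) and (13) in turn:

$$\begin{aligned}\|F^3\|_\mu^2&\le\sum_D\int\big\|\bar Z_b(x_D+\cdot)\big\|_{2\mu}^2\,d(2\mu)^D\\&\le\sum_D\int EZ_b(x_D+\eta)^2\,d(2\mu)^D\\&\le4\sum_ia_i^2\sum_D\int(U_i)_D^2\,d(c_0q)^D=4\sum_ia_i^2\|U_i\|_{c_0q}^2.\end{aligned}$$

Lemma 5 and (3) now give

$$\|F^3\|_\mu^2\le4hM. \tag{17}$$

Combine (14), (15), (17) and Lemma 6. None of the constants depends on $R_0$. ■

*Proof of Theorem 1.* Fix a design with $h\le\alpha/16$. We first show that $\sup_mM(q_m)<\infty$, allowing the bound to depend on $n$.

Every $v\in V$ satisfies $|v_i|=|(Pv)_i|\le h\|v\|_1$. So any $k=\lfloor1/(4h)\rfloor$ coordinates carry at most a quarter of $\|v\|_1$. Let $t$ be the fitted vector of an equivariant measurable choice of LAD, applied to $\eta\sim q_m^{\otimes n}$. Let $S$ index the $k$ largest $|\eta_i|$. From $\|\eta-t\|_1\le\|\eta\|_1$ we get

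$$\tfrac12\|t\|_1\le\|t_{S^c}\|_1-\|t_S\|_1\le2\|\eta_{S^c}\|_1.$$

Thus $\|t\|_1$ is at most $4n$ times the $(k+1)$st largest $|\eta_i|$. That order statistic exceeds $z$ with probability at most $\binom n{k+1}(Cz^{-\alpha/2})^{k+1}$, uniformly in $m$. Since $(k+1)\alpha/2>2$, its second moment is bounded uniformly in $m$. This proves the claim.

Choose $A_*(\alpha)$ with $q_m\le A_*\omega_m$ for all $m$. Then choose $R_0\ge R_1$ and $h_0\le\alpha/16$ such that $C_1(\alpha,A_*)(h_0+R_0^{-\alpha})\le e^{-3}$. For $h\le h_0$, Lemma 1 gives

$$M(q_m)\le C(\alpha)e^{2m}+e^{-3}M(q_{m+1}).$$

Iterate this inequality. The remainder $e^{-3j}M(q_{j+1})$ tends to zero by the claim, so $M(q_1)\le C(\alpha)$. Finally, $p\le A\omega_0$, so Lemma 1 with $m=0$ gives $M(p)\le C(\alpha,A)$. Apply (3). ■

### C. Proof of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Apply Lemma 3 with $\delta\in(h^{1/3}/2,h^{1/3}]$. Each block has leverage at most $2h/\delta$, which is at most $h_0$ for small $h$. Compute (1) separately on two blocks, and let $T',T''\in V$ be the resulting vectors of all $n$ fitted values. By Theorem 1, their errors $e',e''$ are independent and centered, with covariances at most $(C/\delta)P$.

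Let $D$ be the set of remaining rows, and put $b=\big(X(X_D^TX_D)^{-1}X^Ta\big)_D$. Then $Pb=a$ and $\|b\|^2\le(1-4\delta)^{-1}$. Hence $\|b-a\|^2=\|b\|^2-1\le C\delta$. Define

$$f(y)=\sum_{i\in D}b_i\big[T_i'+\psi(y_i-T_i'')+(T_i''-T_i')W(y_i-T_i'')\big].$$

This function is $a$-equivariant, and

$$f(\epsilon)-\sum_ib_i\psi(\epsilon_i)=\sum_{i\in D}b_i\zeta_i+z^Te',$$

where

$$\zeta_i=\psi(\epsilon_i-e_i'')+e_i''W(\epsilon_i-e_i'')-\psi(\epsilon_i),\qquad z_i=b_i\big(1-W(\epsilon_i-e_i'')\big).$$

Given $e''$, the $\zeta_i$ with $i\in D$ are independent, and they are exactly centered by (4). Also $|\zeta_i|\le C|e_i''|$. So the first sum has second moment at most $Ch/\delta$.

Given $e''$, the $z_i$ are independent, with variances at most $Cb_i^2$ and means at most $C|b_ie_i''|$ in absolute value. Consequently

$$E\|Pz\|^2\le C\sum_ib_i^2\big(P_{ii}+E(e_i'')^2\big)\le Ch/\delta.$$

Since $z$ is independent of $e'$, we get $E(z^Te')^2\le Ch/\delta^2$. Finally, $E\psi(\epsilon_1)=0$, so replacing $b$ by $a$ in $\sum_ib_i\psi(\epsilon_i)$ costs $C\delta$ in mean square. The total is at most $C(\delta+h/\delta^2)\le Ch^{1/3}$. ■

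*Proof of Theorem 2.* Let $\Psi=-p'/(\mathcal Ip)$ and $H(y)=\sum_ia_i\Psi(y_i)$. For a square-integrable $a$-equivariant $f$, we have $Ef(\epsilon+sa)=Ef(\epsilon)+s$. Differentiation at $s=0$ is valid because $\mathcal I<\infty$ and the second moments are locally bounded [23, Section I.7]. It gives $Ef(\epsilon)H(\epsilon)=\mathcal I^{-1}$, and hence

$$E\big(f(\epsilon)-H(\epsilon)\big)^2=Ef(\epsilon)^2-\mathcal I^{-1}. \tag{18}$$

(a) Real Schwartz functions with compact spectrum are dense in $L^2(p)$. The conditions $E\psi(\epsilon_1)=0$ and $\mathcal I\,E(\psi\Psi)(\epsilon_1)=1$ are two continuous linear constraints, both satisfied by $\Psi$. So $\Psi$ can be approximated in $L^2(p)$ by such functions $\psi$ that obey both constraints. The second constraint says that $E\psi'(\epsilon_1)=1$.

Write $\psi(x)=\int e^{\mathrm i\tau x}g(\tau)\,d\tau$, and let $\varphi$ be the characteristic function of $p$. The function $\Gamma(\tau)=\int_{-\infty}^\tau g\varphi$ has compact support, because $\int g\varphi=E\psi(\epsilon_1)=0$. Thus

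$$W(x)=\operatorname{Re}\Big(-\mathrm i\int e^{\mathrm i\tau x}\,\frac{\Gamma(\tau)}{\varphi(\tau)}\,d\tau\Big)$$

is bounded and Lipschitz. Integration by parts gives $E\psi(\epsilon_1+x)=xEW(\epsilon_1+x)$. Differentiating at zero gives $EW(\epsilon_1)=1$.

Lemma 2 now yields $\limsup_{h\to0}M(p)\le E\psi(\epsilon_1)^2$, which can be made arbitrarily close to $\mathcal I^{-1}$. By (2) and (18), both covariance bounds follow, and $a^TT(\epsilon)-H(\epsilon)\to0$ in $L^2$. Since $|a_i|\le\sqrt h$, Lindeberg's theorem applies to $H(\epsilon)$.

(b) By scaling, assume $\sigma=1$. Then $\mathcal I=1/2$ and $\Psi(x)=4x/(1+x^2)$. By (6), condition (4) holds with $\psi=\Psi$ and with the CR sample weight $W(x)=2/(1+x^2)$. Lemma 2, (2) and (18) give

$$E\big(a^TT(\epsilon)-H(\epsilon)\big)^2=E(a^TT(\epsilon))^2-2\le Ch^{1/3}. \tag{19}$$

The Berry–Esseen error for $H(\epsilon)$ is $O(\sqrt h)$. Chebyshev's inequality at level $h^{1/9}$ then gives the stated Kolmogorov bound.

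For the lower bound, choose $i$ with $P_{ii}=h$ and take $a=P\mathbf e_i/\sqrt h$, so that $a_i^2=h$. Let $f$ be square-integrable and $a$-equivariant, and put $G=f-H$. By (6),

$$EG(\epsilon+a)-EG(\epsilon)=1-\sum_j\frac{4a_j^2}{4+a_j^2}=\sum_j\frac{a_j^4}{4+a_j^2}\ge\frac{h^2}5.$$

By (7), the $\chi^2$ divergence of $\epsilon+a$ from $\epsilon$ is at most $e^{1/2}-1<1$. Cauchy–Schwarz gives $EG(\epsilon)^2\ge h^4/25$, and (18) finishes the proof. ■

*Proof of Corollary 1.* By (6), the excess loss at $x$ is $\ln(1+(x^T(\hat w-w_*))^2/(4\sigma^2))$. Use $\ln(1+u)\le u$, (3) and Theorem 2(b). ■

### D. Proof of Theorem 3

Note that $n\ge1/h\to\infty$. Apply Lemma 3 with $\delta=1/8$. Reserve the three blocks with the fewest rows, and let $D$ be the set of remaining rows. Then $|D|\ge n/2$.

*Step 1: refining an interval.* Consider a fixed interval $[s,s+u]$ with $s\ge0$ and $J=\sqrt n\,u/(s+u)\ge1$. Put

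$$\lambda=\sqrt n\,u,\qquad R=\lambda J^{1/3},\qquad W(x)=\frac R{R^2+x^2}.$$

Add independent Cauchy noise of scale $\lambda-s$ to the reserved responses. On each reserved block, compute averaged CR at scale $\lambda$. Call the fitted vectors $T',T'',T'''$ and their errors $e',e'',e'''$. Define

$$Z=\frac1{|D|}\sum_{i\in D}\big[(y_i-T_i')(y_i-T_i'')+s^2\big]\,W(y_i-T_i''').$$

We claim that

$$\sigma\in[s,s+u]\quad\Longrightarrow\quad\Pr(|Z-\sigma|>u/8)\le CJ^{-1/3}. \tag{20}$$

First use a reference law under which the total noise in the reserved rows has scale exactly $\lambda$, while the rows in $D$ keep scale $\sigma$. The three errors are then independent and centered, with covariances at most $C\lambda^2P$. With $W_i=W(\epsilon_i-e_i''')$, the difference $Z-\sigma$ is the average over $D$ of

$$\big[(\epsilon_i^2+\sigma^2)W_i-\sigma\big]+(s^2-\sigma^2)W_i-(e_i'+e_i'')\epsilon_iW_i+e_i'e_i''W_i.$$

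We bound the four averages using $\sigma\le\lambda/J$ and the identity $(x^2+\sigma^2)p(x)=\sigma/\pi$.

- Given $e'''$, the first terms are independent, and they are centered because $\int W=\pi$. Their variances are at most $\sigma(R^2+(e_i''')^2+\sigma^2)/(2R)$. So their average has second moment at most $C\sigma R/n$.
- The second average has absolute value at most $2u\sigma/R\le2u/J$.
- Since $E\epsilon_i^2W_i^2\le\sigma/(2R)$, the covariance bounds for $e'$ and $e''$ show that the third average has second moment at most $C\lambda^2\sigma/(Rn)$.
- Conditioning on everything except $e'$ shows that the fourth average has second moment at most $C\lambda^4/(R^2n)$.

Hence $E(Z-\sigma)^2\le Cu^2J^{-2/3}$ under the reference law. The actual scale in the reserved rows is $\lambda+\sigma-s\in[\lambda,\lambda(1+n^{-1/2})]$. By (7), the likelihood ratio of the actual law to the reference law has second moment at most $e^{1/2}$. Chebyshev's inequality and Cauchy–Schwarz give (20).

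*Step 2: estimating the scale.* Start from $[0,u_0]$, where $u_0$ is the least power of two that is at least $n\|Qy\|$. For a unit vector $z\perp V$, the variable $z^T\epsilon$ is Cauchy with scale at least $\sigma$. Also $|z^T\epsilon|\le\|Qy\|\le\|\epsilon\|$. Thus $u_0\in[\sigma,2n^4\sigma]$ with probability $1-O(1/n)$.

At an interval $[s,s+u]$, compute $Z$. Among the three intervals of length $u/2$ starting at $s$, $s+u/4$ and $s+u/2$, move to one that contains $[Z-u/8,Z+u/8]\cap[s,s+u]$. Stop when $J<1$ or after $n$ steps, and return the right endpoint.

For each dyadic length $u$, at most three of the possible intervals contain $\sigma$. Each of them has $J\ge\frac12\sqrt n\min(u/\sigma,1)$. Fix $K\ge2$ and sum (20) over all such intervals with $K\sigma/\sqrt n\le u\le2n^4\sigma$. The total failure probability is at most

$$CK^{-1/3}+Cn^{-1/6}\ln n.$$

In the absence of a failure, and for large $n$, the procedure reaches an interval that contains $\sigma$ and has length below $K\sigma/\sqrt n$. Later intervals are nested inside it. The output therefore has relative error $O_P(n^{-1/2})$. Obtain $\hat\sigma$ by rounding its logarithm to a multiple of $n^{-1/2}$.

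*Step 3: substituting the estimate.* We use Le Cam's discretization argument [22]. For fixed $K$, at most $2K+1$ grid values $\sigma'$ satisfy $|\ln(\sigma'/\sigma)|\le K/\sqrt n$. For each of them, let $T_{\sigma'}$ be the fitted vector at scale $\sigma'$, and put

$$H_{\sigma'}=\sum_ia_i\frac{4\epsilon_i}{1+(\epsilon_i/\sigma')^2}.$$

By (19), $a^TT_{\sigma'}(\epsilon)-H_{\sigma'}=o_P(\sigma)$ when the noise has scale $\sigma'$. By (7) and Cauchy–Schwarz, the same holds when it has scale $\sigma$. The summands of $H_{\sigma'}-H_\sigma$ are independent and centered, so $E(H_{\sigma'}-H_\sigma)^2\le C(\sigma'-\sigma)^2$.

A union bound over the grid values, followed by $K\to\infty$, gives $a^TT_{\hat\sigma}(\epsilon)=H_\sigma+o_P(\sigma)$. Lindeberg's theorem and Slutsky's lemma complete the proof. ■

## VI. Conclusion and future work

For a known noise density with polynomially bounded tails, a small constant bound on leverage gives least squares accuracy in every direction and in any dimension. Under Cauchy noise, averaged CR is efficient for all contrasts exactly when $h\to0$. Its excess risk bound does not depend on the scale, and asymptotically valid confidence intervals are available when the scale is unknown.

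These results are statistical. The estimator (1) is a $d$-dimensional integral, and we do not show that it can be computed in polynomial time. We also leave open whether the minimizer of $L_\sigma$ is efficient under $h\to0$ alone, and whether Theorem 1 has an analogue for a completely unknown symmetric noise law.
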